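\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}

\title{GAT-GMM Beyond Two Components:\\ A Sharp $\sqrt{2k}$ Separation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GAT-GMM, introduced by Farnia, Wang, Das and Jadbabaie, fits a Gaussian mixture by playing a linear generator against a softmax-quadratic discriminator that is regularized toward fixed anchor parameters. The game is formulated for $k$ components, but its recovery guarantee covers two symmetric ones. We determine how much separation an extension to $k$ components requires when the anchors are the Bayes classifier of the data. For every large $k$, we construct a uniform mixture with a common covariance whose means are at least $\sqrt{2k-5}$ standard deviations apart, together with an exact global minimizer of the game at total variation distance $1-o(1)$ from it. Conversely, we prove that in every dimension, separation $(1+o(1))\sqrt{2k}$ makes the data distribution the only global minimizer. The threshold is therefore sharp, including its constant. It lies far above the order $\sqrt{\log k}$ at which the Bayes error vanishes and expectation-maximization converges locally. We also show that a spherical mixture on a regular simplex has at least $k^{(2/3-o(1))k}$ spurious global minimizers, for separations ranging from order $\log k$ to order $\sqrt{k}$.
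\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) \cite{gan} accepts a generator once no available discriminator can profitably tell it from the data. A small or strongly regularized discriminator class makes training tractable, but it may also accept the wrong generator. Gaussian mixture models (GMMs) are a setting in which this trade-off can be examined exactly.

Farnia et al.\ \cite{gat} designed GAT-GMM for this setting. Its discriminator is a quadratic form plus a difference of two log-sum-exp functions. A penalty pulls the discriminator toward fixed parameters, which we call \emph{anchors}, and makes the inner maximization concave. The anchors are meant to be directions that separate the components of the data. For two symmetric components, Theorem 3 of \cite{gat} states that the data distribution is the only minimizer that is well separated along the anchor. The design is motivated for every $k$ through the Bayes error of the mixture, and a preliminary experiment treats four components.

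This suggests that GAT-GMM should identify a $k$-component mixture whenever the anchors classify its components almost perfectly. Such anchors exist as soon as the means are a large multiple of $\sqrt{\log k}$ standard deviations apart. That is also the separation at which the expectation-maximization (EM) algorithm, the benchmark of \cite{gat}, converges locally for spherical mixtures \cite{kwon}.

We show that the expectation is false, and we find the correct threshold. Even when an oracle sets the anchors to the Bayes classifier, and the Bayes error is exponentially small in $k$, the game can have a global minimizer that is almost disjoint from the data. The components of this generator sit on the decision boundaries of the anchors. The softmax cuts each of them in two, and the halves recombine into clusters with exactly the right masses, means and pooled covariance. Since this happens at a global minimum of the population objective, more samples or a better optimizer do not remove it. Our contributions are:
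\begin{itemize}
\item Constructing spurious global minimizers at separation $\sqrt{2k-5}$ with the Bayes anchors,
\item Exhibiting superexponentially many such minimizers for a spherical mixture on a simplex,
\item Proving that none exist at separation $(1+o(1))\sqrt{2k}$, in any dimension and with no constraint on the generator's means or covariance,
\item Deducing the sharp separation at which an equally weighted EM fixed point must be the true mixture.
\end{itemize}

\section{Related Work}
\textbf{Restricted discriminators:} Arora et al.\ \cite{arora} show that discriminators of bounded capacity can be fooled by generators of small support. Liu, Bousquet and Chaudhuri \cite{liu} characterize the minimizers of restricted GAN objectives by generalized moment matching, and our Proposition \ref{prop:moments} is an instance of their principle. Our question is when the resulting moment equations have a second solution inside the correctly specified model.

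\medskip\noindent
\textbf{Adversarial learning of mixtures:} The closest work is \cite{gat}. We know of no published upper or lower bound on the separation that its game needs for $k\ge3$. Li et al.\ \cite{li} study GAN dynamics for two univariate Gaussians. Bai, Ma and Risteski \cite{bai} prove that differences of log-sum-exp functions distinguish identity-covariance mixtures with bounded parameters, without any separation. Their discriminator has no anchor penalty, whereas our lower bounds concern the regime in which this penalty makes the inner problem concave.

\medskip\noindent
\textbf{Separation and EM fixed points:} For spherical mixtures, order $\sqrt{\log k}$ is the threshold separation for learning with polynomially many samples \cite{regev}. Local convergence of EM was first proved at separation about $\sqrt{k}$ \cite{yan} and then at order $\sqrt{\log k}$ \cite{kwon}. The last, local step of our upper bound is in the spirit of these analyses. Spurious local optima of the likelihood are constructed in \cite{jin} and classified in \cite{chen}. Mena \cite{mena} excludes certain stationary configurations by constraining the cluster masses. For univariate mixtures with known variance and free weights, Balanov and Bendory \cite{balanov} show that a stationary point with as many distinct means as the truth is the truth. Our Corollary \ref{cor:em} gives the extent to which such a statement holds for equal weights, arbitrary dimension and unknown covariance.

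\section{Preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_\sigma$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The standard basis of $\R^k$ is $u_1,\dots,u_k$, and $\one$ is the all-ones vector.

\subsection{Gaussian Mixtures and Separation}
For $k\ge2$, let $\M_k$ be the set of mixtures $\frac1k\sum_{a=1}^k\N(\nu_a,S)$ on $\R^d$ with $S\succeq0$. These are the distributions produced by the GAT-GMM generator. We denote the data and the generated distribution by
\[
P=\frac1k\sum_{i=1}^k\N(\mu_i,\Sigma)\quad\text{with }\Sigma\succ0,\qquad\qquad G=\frac1k\sum_{a=1}^k\N(\nu_a,S).
\]
The \emph{separation} of $P$ is $\Delta=\min_{i\ne j}\Delta_{ij}$, where $\Delta_{ij}=\|\Sigma^{-1/2}(\mu_i-\mu_j)\|$. By a union bound, the Bayes error of $P$ is at most $ke^{-\Delta^2/8}$.

\subsection{The GAT-GMM Game and Its Anchors}
The discriminator has the form
\[
D(x)=\frac12x^TAx+\log\sum_{i=1}^{k}\exp(\bb_i^Tx+c_i)-\log\sum_{i=k+1}^{2k}\exp(\bb_i^Tx+c_i).
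\]
Given anchors $(\bd_i,e_i)_{i=1}^k$ and $\lambda>0$, the game of \cite[Section 5]{gat} minimizes over $G\in\M_k$ the objective
\begin{align*}
\Loss(G)=\max_{A,(\bb_i,c_i)}\ &\E_P[D(X)]-\E_G[D(X)]\\
&-\frac\lambda2\Bigl(\|A\|_F^2+\sum_{i=1}^k\bigl[\|\bb_i-\bd_i\|^2+\|\bb_{k+i}-\bd_i\|^2+(c_i-e_i)^2+(c_{k+i}-e_i)^2\bigr]\Bigr).
\end{align*}
At the \emph{anchor point}, where the penalty vanishes, we have $D\equiv0$. Hence $\Loss\ge0=\Loss(P)$. We call $G$ a \emph{spurious global minimizer} if $\Loss(G)=0$ and $G\ne P$.

The anchors define a soft classifier
\[
q_i(x)=\frac{\exp(\ell_i(x))}{\sum_{j=1}^k\exp(\ell_j(x))},\qquad \ell_i(x)=\bd_i^Tx+e_i.
\]
The \emph{Bayes anchors} of $P$ are $\bd_i=\Sigma^{-1}\mu_i$ and $e_i=-\frac12\mu_i^T\Sigma^{-1}\mu_i$. For them, $q_i(x)$ is the posterior probability of component $i$ under $P$.

\section{Global Minimizers of GAT-GMM as Reversed EM Fixed Points}
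We begin by describing the global minimizers through finitely many equations.

\begin{prop}\label{prop:moments}
For every $\lambda>0$, if $\Loss(G)=0$ then
\begin{equation}\label{eq:mom}
\E_G[q_i(X)]=\E_P[q_i(X)],\qquad \E_G[q_i(X)X]=\E_P[q_i(X)X],\qquad \E_G[XX^T]=\E_P[XX^T]
\end{equation}
for all $i$. If $\lambda\ge1+\E_P\|X\|^2$, the converse also holds.
\end{prop}
\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

The bound on $\lambda$ follows from the assumptions under which \cite[Theorem 2]{gat} guarantees convergence of gradient descent ascent. In that regime, any solution of \eqref{eq:mom} forms a Nash equilibrium with the anchor point, because the generator is indifferent when $D\equiv0$.

\begin{remark}\label{rem:em}
For the Bayes anchors, $\E_P[q_i(X)]=1/k$ and $\E_P[q_i(X)X]=\mu_i/k$. Thus \eqref{eq:mom} is equivalent to
\begin{equation}\label{eq:em}
\E_G[q_i(X)]=\frac1k,\qquad \mu_i=k\,\E_G[q_i(X)X],\qquad \Sigma=\sum_{j=1}^k\E_G\bigl[q_j(X)(X-\mu_j)(X-\mu_j)^T\bigr]
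\end{equation}
for all $i$. These equations say that $P$ is a fixed point of population EM, with updates for the weights, means and common covariance, when EM is run on data from $G$.
\end{remark}

The roles of data and model are therefore reversed. GAT-GMM accepts $G$ when EM, started at $P$ and given samples of $G$, would not move.

\section{Spurious Global Minimizers for Well-separated GMMs}
Our main lower bound is the following.

\begin{thm}\label{thm:lower}
For every sufficiently large $k$, there are $P,G\in\M_k$ on $\R^{k-1}$, both with positive definite covariance, such that:
\begin{enumerate}
\item[(i)] $P$ has separation $\Delta\ge\sqrt{2k-5}$;
\item[(ii)] with the Bayes anchors of $P$, $\Loss(G)=0$ for every $\lambda\ge1+\E_P\|X\|^2$;
\item[(iii)] $\|\Sigma^{-1/2}(\nu_a-\mu_i)\|\ge\sqrt{k-2}$ for all $a,i$, and $d_{\mathrm{TV}}(P,G)\ge1-2k^{-9}$.
\end{enumerate}
\end{thm}
\begin{proof}
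See Appendix \ref{app:lower}.
\end{proof}

Here the Bayes error is at most $e^{-(1/4-o(1))k}$, and yet $G$ misses every mode of $P$. The means of $G$ are the vertices of a closed polygon with $k$ nearly orthogonal edges of length about $2\sqrt{k}$. The means of $P$ are close to the midpoints of the edges. The anchors send each vertex in equal parts to its two edges, so each resulting cluster has the correct mass and mean. Its variance is about $k$ along its own edge and almost zero in the orthogonal directions. The discriminator sees only the average of these $k$ covariance matrices, which is essentially the identity.

The next result shows that the failure does not depend on this particular geometry, on narrow generator components, or on the scale of the anchors.

\begin{thm}\label{thm:simplex}
Let $k$ be a sufficiently large multiple of $3$, let $3\log k\le r\le\sqrt{k}/2$, and let $P=\frac1k\sum_i\N(ru_i,I_k)$. Take the anchors $\bd_i=\tau u_i$, $e_i=0$ with any $\tau\ge1$, and let $\lambda\ge1+\E_P\|X\|^2$. For every partition of $\{1,\dots,k\}$ into triples there is $G\in\M_k$ with $\Loss(G)=0$, $\frac15I\preceq S\preceq2I$, and
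\begin{equation}\label{eq:triple}
\|\nu_a-r(u_b+u_c-u_a)\|\le4\qquad\text{whenever $\{a,b,c\}$ is a triple of the partition.}
\end{equation}
In particular, there are at least $k!/\bigl(6^{k/3}(k/3)!\bigr)=k^{(2/3-o(1))k}$ spurious global minimizers.
\end{thm}
\begin{proof}
See Appendix \ref{app:simplex}.
\end{proof}

In this example $\Delta=\sqrt2\,r$, and every mean of $G$ is at distance at least $\Delta-4$ from every true mean. The choice $\tau=r$ gives the Bayes classifier. The choice $\tau=1$ gives unit eigenvectors of $\E_P[XX^T]$, as in the experiments of \cite{gat}. (This matrix is a multiple of the identity, and we have taken the eigenbasis aligned with the means.)

Theorem 3 of \cite{gat} considers only generators with means $\pm\nu$ that satisfy $2\bd^TS\bd+\sqrt{\bd^TS\bd}\le|\bd^T\nu|$ along the anchor $\bd$. Requiring this of every pair of components does not rescue the statement for $k$ components. For $\tau=1$ and $a\ne b$, \eqref{eq:triple} gives $|\bd_a^T(\nu_a-\nu_b)|/2\ge(r-8)/2$, while $2\bd_a^TS\bd_a+\sqrt{\bd_a^TS\bd_a}<6$. So for large $k$, every pair of components of each of these minimizers, once centered, satisfies the condition along an anchor.

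\section{A Matching Guarantee for $k$-component GMMs}
We now show that Theorem \ref{thm:lower} is asymptotically optimal. The guarantee applies to all anchors that classify the true means with enough margin. For $i\ne j$, define
\[
\gamma_{ij}=\frac{\ell_i(\mu_i)-\ell_j(\mu_i)}{1+\|\Sigma^{1/2}(\bd_i-\bd_j)\|}.
\]
Without the $1$ in the denominator, this is the signed distance in standard deviations from $\mu_i$ to the boundary $\{\ell_i=\ell_j\}$. The $1$ accounts for the softness of the classifier.

\begin{condition}[Margin $\gamma$]\label{cond}
For all $i\ne j$, we have $\gamma_{ij}\ge\max\{\gamma,\,8\log\Delta_{ij}\}$.
\end{condition}

\begin{thm}\label{thm:upper}
For every $\epsilon\in(0,1]$ there is $\gamma_0(\epsilon)$ such that the following holds for all $k\ge2$, $d\ge1$ and $\lambda>0$. If $P$ and the anchors satisfy Condition \ref{cond} with
\[
\gamma\ge\max\bigl\{(1+\epsilon)\sqrt{k/2},\ \gamma_0(\epsilon)\bigr\},
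\]
then $G=P$ is the only solution of \eqref{eq:mom} in $\M_k$, and hence the only global minimizer of $\Loss$.
\end{thm}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The proof tracks how the anchors split each component of $G$ among the $k$ labels. An inequality involving only two clusters shows that a component is either almost intact or split with collision probability below $1/2$. A trace inequality over all split components then rules out the second case. The even two-way splits of Theorem \ref{thm:lower} are asymptotically extremal for both inequalities, which is why the constants agree.

\begin{cor}\label{cor:threshold}
Let $\Delta_k^*$ be the supremum of the separations of mixtures $P\in\M_k$, in any dimension, for which GAT-GMM with the Bayes anchors has a spurious global minimizer for some $\lambda>0$. For large $k$,
\[
\sqrt{2k-5}\ \le\ \Delta_k^*\ \le\ (1+o(1))\sqrt{2k}.
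\]
\end{cor}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. The Bayes anchors have $\gamma_{ij}=\Delta_{ij}^2/(2+2\Delta_{ij})\ge(\Delta_{ij}-1)/2$, so they satisfy Condition \ref{cond} with $\gamma=(\Delta-1)/2$ once $\Delta\ge70$. For fixed $\epsilon$ and large $k$, Theorem \ref{thm:upper} therefore applies whenever $\Delta\ge(1+\epsilon)\sqrt{2k}+1$.
\end{proof}

Through Remark \ref{rem:em}, the same argument gives a statement about EM. Its hypothesis concerns the fitted model, and no separation is assumed of the data.

\begin{cor}\label{cor:em}
Fix $\epsilon>0$ and let $k$ be large. Run population EM with $k$ components and a common covariance on any distribution in $\M_k$. Every fixed point with equal weights and separation at least $(1+\epsilon)\sqrt{2k}$ equals that distribution. This is false with $\sqrt{2k-5}$ in place of $(1+\epsilon)\sqrt{2k}$.
\end{cor}

\begin{remark}
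Our results concern global minimizers of the population game with equal weights, and they do not contradict the two-component theorems of \cite{gat}. They rule out any guarantee below the threshold that assumes only separation and margin. They do not say that every choice of anchors fails, or how often a randomly initialized run reaches a spurious minimizer. Our examples have dimension about $k$, and we have not determined the threshold in a fixed dimension.
\end{remark}

\begin{thebibliography}{99}
\bibitem{gan} I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. NeurIPS, 2014.
\bibitem{gat} F. Farnia, W. Wang, S. Das, and A. Jadbabaie. GAT-GMM: Generative adversarial training for Gaussian mixture models. arXiv:2006.10293, 2020.
\bibitem{kwon} J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. COLT, 2020.
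\bibitem{arora} S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). arXiv:1703.00573, 2017.
\bibitem{liu} S. Liu, O. Bousquet, and K. Chaudhuri. Approximation and convergence properties of generative adversarial learning. arXiv:1705.08991, 2017.
\bibitem{li} J. Li, A. Madry, J. Peebles, and L. Schmidt. On the limitations of first-order approximation in GAN dynamics. arXiv:1706.09884, 2017.
\bibitem{bai} Y. Bai, T. Ma, and A. Risteski. Approximability of discriminators implies diversity in GANs. arXiv:1806.10586, 2018.
\bibitem{regev} O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS, 2017.
\bibitem{yan} B. Yan, M. Yin, and P. Sarkar. Convergence of gradient EM on multi-component mixture of Gaussians. NeurIPS, 2017.
\bibitem{jin} C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. arXiv:1609.00978, 2016.
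\bibitem{chen} Y. Chen, D. Song, X. Xi, and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040, 2020.
\bibitem{mena} G. Mena. On model-based clustering with entropic optimal transport. arXiv:2605.03240, 2026.
\bibitem{balanov} A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
\bibitem{foster} R. M. Foster. The average impedance of an electrical network. In \emph{Contributions to Applied Mechanics (Reissner Anniversary Volume)}, 1949.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:moments}}\label{app:prop}
At the anchor point the inner objective is $0$. Its gradient there is $\frac12(\E_P-\E_G)[XX^T]$ with respect to $A$, and $\pm(\E_P-\E_G)[q_i(X)(X,1)]$ with respect to $(\bb_i,c_i)$ and $(\bb_{k+i},c_{k+i})$. If $\Loss(G)=0$, the anchor point is a maximizer. The gradient then vanishes, which is \eqref{eq:mom}.

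Conversely, suppose \eqref{eq:mom} holds. Then the anchor point is stationary and $\E_G\|X\|^2=\E_P\|X\|^2$. The Hessian of log-sum-exp lies between $0$ and $I$. Hence, under either distribution, the Hessian of $\E\log\sum_i\exp(\bb_i^TX+c_i)$ in its parameters lies between $0$ and $(1+\E_P\|X\|^2)I$. In each of the two softmax blocks, the unpenalized objective is a difference of two such functions, and it is linear in $A$. The penalized objective is therefore concave when $\lambda\ge1+\E_P\|X\|^2$, and the stationary point is a maximizer. \qed

\subsection{A Lemma on Randomized Labels}
In the remaining proofs, $X$ is drawn from a mixture with means $\nu_a$, its component index is $Y$, and $J$ is a label drawn with $\Pr(J=i\mid X,Y)=q_i(X)$. We write
\[
T_{ia}=\Pr(J=i\mid Y=a)>0,\qquad \eta_{ia}=\E[X-\nu_a\mid J=i,\,Y=a].
\]
Every column of $T$ sums to $1$, and row $i$ sums to $k\Pr(J=i)$.

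\begin{lemma}\label{lem:gauss}
Suppose the common covariance has spectral norm at most $K$. Then:
\begin{enumerate}
\item[(a)] $\|\eta_{ia}\|^2\le2K\log(1/T_{ia})$;
\item[(b)] if $f=(\ell_i-\ell_j)/c$ with $c\ge1$, then $T_{ja}\le\exp\bigl(-f(\nu_a)+K\|\nabla f\|^2/2\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any vector $v$, Jensen's inequality gives
\[
e^{v^T\eta_{ia}}\le\E\bigl[e^{v^T(X-\nu_a)}\mid J=i,\,Y=a\bigr]\le e^{K\|v\|^2/2}/T_{ia}.
\]
Taking $v=\eta_{ia}/K$ proves (a). For (b), note that $q_j\le\min\{1,e^{-cf}\}\le e^{-f}$ and integrate over component $a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We fix $G$ first and obtain $P$ as a fixed point of the EM map.

\paragraph{The polygon.} Indices are taken modulo $k$. We work in $H=\one^\perp\subset\R^k$ and put $w_i=u_i-\one/k$. Then
\[
\sum_iw_i=0,\qquad \sum_iw_iw_i^T=I_H,\qquad \Bigl\|\sum_i\alpha_iw_i\Bigr\|^2=\sum_i\alpha_i^2-\frac1k\Bigl(\sum_i\alpha_i\Bigr)^2.
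\]
Define $\nu_a\in H$ by $\nu_{a+1}-\nu_a=2\sqrt{k}\,w_a$ and $\sum_a\nu_a=0$, and let $m_i=(\nu_i+\nu_{i+1})/2$. We have $m_{a+s}-\nu_a=2\sqrt k\,(w_a+\dots+w_{a+s-1}+\frac12w_{a+s})$ and $m_a-\nu_a=\sqrt k\,w_a$. The norm formula gives
\begin{align}
\|m_{a+s}-\nu_a\|^2&=(2s+1)(2k-2s-1)-k &&(0\le s\le k-1),\label{eq:d1}\\
\|m_{i+s}-m_i\|^2&=4s(k-s)-2k\ \ge\ 2k-4 &&(1\le s\le k-1).\label{eq:d2}
\end{align}
By \eqref{eq:d1}, $\|m_i-\nu_a\|^2$ equals $k-1$ for $i\in\{a-1,a\}$, and it lies in $[5k-9,\,k^2]$ for all other $i$. Set
\[
G=\frac1k\sum_a\N(\nu_a,\sigma^2I_H),\qquad\sigma=k^{-5},
\]
and write $X=\nu_Y+\sigma Z$, with $Z$ standard Gaussian on $H$.

\paragraph{Symmetry.} Let $C$ and $F$ be the orthogonal maps of $H$ with $Cw_i=w_{i+1}$ and $Fw_i=-w_{-i-1}$. The $\nu_a$ are determined by their increments and their sum, so $C\nu_a=\nu_{a+1}$ and $F\nu_a=\nu_{-a}$. Consequently $Cm_i=m_{i+1}$ and $Fm_i=m_{-i-1}$. Let $\Theta$ be the set of $\theta=((\mu_i)_i,\Sigma)$, with $\Sigma$ symmetric, such that for all $i$
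\[
\|\mu_i-m_i\|\le k^{-2},\quad \|\Sigma-I\|_\sigma\le k^{-2},\quad C\mu_i=\mu_{i+1},\quad F\mu_i=\mu_{-i-1},\quad C\Sigma C^T=F\Sigma F^T=\Sigma .
\]
This set is nonempty, compact and convex.

For $\theta\in\Theta$, draw $X\sim G$ and draw $J$ using the Bayes anchors of $\theta$. The law of $(Y,J,X)$ is invariant under $(a,j,x)\mapsto(a+1,j+1,Cx)$ and under $(a,j,x)\mapsto(-a,-j-1,Fx)$. Hence $J$ is uniform, $\Pr(Y=a\mid J=i)=T_{ia}$, and
\[
T_{i,i}=T_{i,i+1}=\frac{1-p}2,\qquad\text{where } p=\Pr\bigl(J\notin\{Y-1,Y\}\bigr).
\]
Define $\theta'$ by $\mu_i'=\E[X\mid J=i]$ and $\Sigma'=\E[(X-\mu'_J)(X-\mu'_J)^T]$. The map $\theta\mapsto\theta'$ is continuous by dominated convergence. By the same invariance, $\theta'$ satisfies the symmetry constraints of $\Theta$.

\paragraph{The map sends $\Theta$ into itself.} Let $\|x-\nu_a\|\le1$ and $j\notin\{a-1,a\}$. Uniformly over $\Theta$, \eqref{eq:d1} gives
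\[
\|\Sigma^{-1/2}(x-\mu_j)\|^2\ge(5-o(1))k,\qquad \|\Sigma^{-1/2}(x-\mu_a)\|^2\le(1+o(1))k.
\]
Thus $q_j(x)\le e^{-k}$ for large $k$. Markov's inequality gives $\Pr(\|\sigma Z\|>1)\le k^{-9}$, so $p\le2k^{-9}$. Now
\[
\mu_i'-m_i=\sum_aT_{ia}(\nu_a-m_i)+\sigma\E[Z\mid J=i].
\]
The terms $a=i$ and $a=i+1$ cancel, and the remaining terms of the sum have total norm at most $pk$. For a unit vector $v\in H$, we have $(\E[v^TZ\mid J=i])^2\le\E[(v^TZ)^2]/\Pr(J=i)=k$. Therefore
\[
\|\mu_i'-m_i\|\le pk+\sigma\sqrt k\le k^{-4}.
\]
Next, since $\nu_{i+1}-m_i=m_i-\nu_i=\sqrt k\,w_i$,
\[
\E\bigl[(v^T(\nu_Y-m_J))^2\bigr]=(1-p)\sum_i(v^Tw_i)^2+O(pk^2)=1+O(k^{-7}).
\]
The variables $v^T(X-\mu_J')$ and $v^T(\nu_Y-m_J)$ differ by at most $\sigma+k^{-4}$ in $L^2$. Hence $\|\Sigma'-I\|_\sigma=O(k^{-4})$, and $\theta'\in\Theta$ for large $k$.

\paragraph{Conclusion.} By Brouwer's theorem the map has a fixed point. Let $P$ be the corresponding mixture. The fixed-point equations and the uniformity of $J$ are exactly \eqref{eq:em}, so Proposition \ref{prop:moments} gives (ii). By \eqref{eq:d2},
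\[
\Delta^2\ge\frac{(\sqrt{2k-4}-2k^{-2})^2}{1+k^{-2}}\ge2k-5
\]
for large $k$, which is (i). The first part of (iii) follows from \eqref{eq:d1} in the same way. Finally, let $B$ be the union of the unit balls centered at the $\nu_a$. Then $G(B)\ge1-k^{-9}$. For each $i$, each of these balls lies in a half-space at distance at least $(1-o(1))\sqrt k$ from $\mu_i$. Thus $P(B)\le ke^{-k/3}\le k^{-9}$, which completes (iii). \qed

\subsection{Proof of Theorem \ref{thm:simplex}}\label{app:simplex}
All estimates are as $k\to\infty$, uniformly in $r$ and $\tau$. Relabel so that $\{1,2,3\}$ is a triple. Decompose $I=\Pi_0+\Pi_1+\Pi_2$ into orthogonal projections, where $\Pi_0$ projects onto the span of $\one$ and $\Pi_0+\Pi_1$ projects onto the vectors that are constant on every triple. Let $\mathcal B$ be the disc of vectors $y=s\Pi_1u_1+t\Pi_2u_1$ with $\|y\|\le2$. Since $\|\Pi_1u_1\|^2=\frac13-\frac1k$ and $\|\Pi_2u_1\|^2=\frac23$, we have $|s|,|t|\le4$ on $\mathcal B$.

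For $y\in\mathcal B$, define $G_y$ by
\[
N=r\Pi_0+(r+s)\Pi_1-2(r+t)\Pi_2,\qquad \nu_a=Nu_a,\qquad S=I+\frac{r^2I-N^2}{k}.
\]
The eigenvalues of $S$ are $1$, $1+o(1)$ and $1-3r^2/k+o(1)$, so $\frac15I\preceq S\preceq2I$. The second moment of $G_y$ is $S+N^2/k=(1+r^2/k)I$, which is that of $P$. For a triple $\{a,b,c\}$ we have $(I-3\Pi_2)u_a=u_b+u_c-u_a$. Hence
\[
\nu_a-r(u_b+u_c-u_a)=s\Pi_1u_a-2t\Pi_2u_a
\]
has norm at most $2\|y\|\le4$, which is \eqref{eq:triple}.

The coordinate permutations that preserve the partition act transitively on the labels. They preserve $P$ and $G_y$ and permute the $q_i$. So $\E[q_i(X)]=1/k$ under both distributions, and \eqref{eq:mom} reduces to the vanishing of
\[
g(y)=k\,\E_{G_y}[q_1(X)X]-k\,\E_P[q_1(X)X].
\]
This vector is invariant under the permutations in the group that fix $1$. It therefore lies in the span of $\Pi_0u_1$, $\Pi_1u_1$ and $\Pi_2u_1$. By transitivity, $k\,\E[q_1(X)\one^TX]=\E[\one^TX]=r$ under both distributions. Thus $\Pi_0g(y)=0$, and $g(y)$ lies in the plane of $\mathcal B$.

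We next estimate $g$. Suppose $a\notin\{2,3\}$, and let $b\ne a$ belong to the triple of $a$. Apply Lemma \ref{lem:gauss}(b) with $f=(\ell_b-\ell_1)/\tau=x_b-x_1$. By \eqref{eq:triple}, $f(\nu_a)\ge r-8$, so under $G_y$ we have $T_{1a}\le e^{10-r}=O(k^{-3})$. The first row of $T$ sums to $1$, so by symmetry $T_{12}=T_{13}=\frac12-O(k^{-2})$. Lemma \ref{lem:gauss}(a) and convexity give
\[
\Bigl\|\sum_aT_{1a}\eta_{1a}\Bigr\|^2\le4\sum_aT_{1a}\log\frac1{T_{1a}}=4\log2+o(1).
\]
Also $k\,\E_{G_y}[q_1(X)X]=\sum_aT_{1a}(\nu_a+\eta_{1a})$, $\|\nu_a\|=O(\sqrt k)$, and $(\nu_2+\nu_3)/2=ru_1+y$. It follows that
\[
\bigl\|k\,\E_{G_y}[q_1(X)X]-ru_1-y\bigr\|\le2\sqrt{\log2}+o(1).
\]
Under $P$, the same lemma gives $T_{1a}=O(k^{-3})$ for all $a\ne1$, and the same calculation gives $\|k\,\E_P[q_1(X)X]-ru_1\|=o(1)$. Therefore $\|y-g(y)\|\le2$ for large $k$.

The continuous map $y\mapsto y-g(y)$ thus sends $\mathcal B$ into itself. At a fixed point $g(y)=0$, and Proposition \ref{prop:moments} gives $\Loss(G_y)=0$. Since $r$ is large, \eqref{eq:triple} shows that $G_y\ne P$ and that the means of $G_y$ determine the partition. Counting the partitions completes the proof. \qed

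\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Equations \eqref{eq:mom} and Condition \ref{cond} are preserved by the substitution $x\mapsto\Sigma^{-1/2}x$, $\bd_i\mapsto\Sigma^{1/2}\bd_i$. We may therefore assume $\Sigma=I$. Put
\[
K=200/\epsilon^3,\qquad\beta=\gamma^{-20}.
\]
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to\infty$. They may depend on $\epsilon$, but not on $k$, $d$, $P$, $G$ or the anchors. We take $\gamma_0(\epsilon)$ large and repeatedly use $k\le2\gamma^2/(1+\epsilon)^2$.

The affine functions $f_{ij}=(\ell_i-\ell_j)/(1+\|\bd_i-\bd_j\|)$ satisfy
\begin{equation}\label{eq:f}
f_{ji}=-f_{ij},\qquad\|\nabla f_{ij}\|\le1,\qquad f_{ij}(\mu_i)=\gamma_{ij}\ge\gamma,\qquad f_{ij}(\mu_j)=-\gamma_{ji}\le-\gamma.
\end{equation}
In particular, $\|\mu_i-\mu_j\|\ge2\gamma$ for $i\ne j$. Define
\[
\varphi_j(x)=\bigl(u_j,\ u_j(x-\mu_j)^T,\ (x-\mu_j)(x-\mu_j)^T\bigr),
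\]
with the Euclidean norm on all its entries. The entries of $\sum_jq_j(x)\varphi_j(x)$ are linear combinations of the functions in \eqref{eq:mom}. Thus \eqref{eq:mom} implies
\begin{equation}\label{eq:phi}
\E_G[\varphi_J(X)]=\E_P[\varphi_J(X)].
\end{equation}
Let $\delta$ be a matrix with rows $\delta_i^T$. Under the mixture $\frac1k\sum_i\N(\mu_i+\delta_i,S)$, we have
\begin{equation}\label{eq:split}
\E[\varphi_J(X)]=\Bigl(\frac{\one}k,\ \frac\delta k,\ S+\frac1k\sum_i\delta_i\delta_i^T\Bigr)+\Err(\delta,S),\qquad \Err(\delta,S):=\E[\varphi_J(X)-\varphi_Y(X)].
\end{equation}
We need two lemmas.

\begin{lemma}\label{lem:err}
If $\max_i\|\delta_i\|\le1$ and $\|S\|_\sigma\le K$, then $\|\Err(\delta,S)\|\le\beta$. If in addition $\|S-I\|_F\le\frac12$, then
\[
\|\Err(\delta,S)-\Err(0,I)\|\le\beta\bigl(\|\delta\|_F+\|S-I\|_F\bigr).
\]
\end{lemma}
\begin{proof}
Fix a unit vector $B$ in the space of values of $\varphi_j$, and let $p_{ij}=\langle B,\varphi_j-\varphi_i\rangle$. Writing $\E_i$ for expectation under $\N(\mu_i+\delta_i,S)$, we have
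\[
\langle B,\Err(\delta,S)\rangle=\frac1k\sum_i\sum_{j\ne i}\E_i[q_jp_{ij}].
\]
The terms $xx^T$ cancel in $\varphi_j-\varphi_i$, so $p_{ij}$ is affine, with $|p_{ij}(\mu_i)|+\|\nabla p_{ij}\|=O(\Delta_{ij}^2)$. Condition \ref{cond} then gives $(\E_ip_{ij}^4)^{1/4}=O(e^{\gamma_{ij}/4})$. Lemma \ref{lem:gauss}(b) and \eqref{eq:f} give $(\E_iq_j^2)^{1/2}\le(\E_iq_j)^{1/2}=O(e^{-\gamma_{ij}/2})$. Hence $\|\Err(\delta,S)\|=O(ke^{-\gamma/4})$, which is at most $\beta$.

For the second claim, follow the segment $(t\delta,S_t)$, where $S_t=I+t(S-I)$ and $0\le t\le1$. The eigenvalues of $S_t$ lie in $[\frac12,\frac32]$. The $t$-derivative of $\E_i[q_jp_{ij}]$ is $\E_i[q_jp_{ij}\xi]$, where $\xi$ is the derivative of the Gaussian log-density:
\[
\xi=\delta_i^TS_t^{-1/2}z+\tfrac12(z^TMz-\Tr M),\qquad z=S_t^{-1/2}(X-\mu_i-t\delta_i),\qquad M=S_t^{-1/2}(S-I)S_t^{-1/2}.
\]
Here $z$ is standard Gaussian. Diagonalizing $M$ shows that $(\E_i\xi^4)^{1/4}=O(\|\delta_i\|+\|S-I\|_F)$. By H\"older's inequality with exponents $2,4,4$, the derivative of $\langle B,\Err\rangle$ is at most $O(ke^{-\gamma/4})(\|\delta\|_F+\|S-I\|_F)$ in absolute value. Integrating over $t$ proves the claim.
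\end{proof}

\begin{lemma}\label{lem:elem}
Let $1>t_1\ge t_2\ge\dots\ge t_k\ge0$ satisfy $\sum_it_i=1$ and $\sum_it_i^2\ge\frac12$. Then
\[
\frac{t_1}{1-t_1}+\frac{t_2}{1-t_2}\ge2.
\]
\end{lemma}
\begin{proof}
We have $t_1\ge\sum_it_i^2\ge\frac12$. The claim is immediate if $t_1\ge\frac23$, so assume $t_1<\frac23$ and put $w=1-t_1-t_2$. From $\frac12\le t_1^2+t_2(1-t_1)$ we get
\[
w\le\frac{2(t_1-\frac12)^2}{1-t_1}\le\frac16.
\]
From $\frac12\le t_1^2+t_2^2+w^2$ we get $t_1t_2+w(1-w)\le\frac14$, so $(1-t_1)(1-t_2)=w+t_1t_2\le\frac14+w^2$. Since $w\le\frac14$,
\[
\frac1{1-t_1}+\frac1{1-t_2}\ge\frac{1+w}{\frac14+w^2}\ge4.
\]
Subtracting $2$ from both sides proves the lemma.
\end{proof}

Now let $G\in\M_k$ satisfy \eqref{eq:mom}. From here on, $X\sim G$ and $R=X-\mu_J$. Apply \eqref{eq:split} and Lemma \ref{lem:err} to $P$, that is, to $(\delta,S)=(0,I)$. Together with \eqref{eq:phi}, this gives
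\begin{equation}\label{eq:R}
\Bigl|\Pr(J=i)-\frac1k\Bigr|\le\beta,\qquad\|\E[R\,\mathbb I(J=i)]\|\le\beta,\qquad\E[RR^T]\preceq(1+\beta)I.
\end{equation}
Let $\rho_{ia}=\E[R\mid J=i,Y=a]=\nu_a-\mu_i+\eta_{ia}$. By \eqref{eq:R} and Jensen's inequality,
\begin{gather}
\Bigl|\sum_aT_{ia}-1\Bigr|\le k\beta,\qquad\Bigl\|\sum_aT_{ia}\rho_{ia}\Bigr\|\le k\beta\qquad\text{for every }i,\label{eq:rows}\\
\sum_{i,a}T_{ia}\rho_{ia}\rho_{ia}^T\preceq k(1+\beta)I.\label{eq:op}
\end{gather}
Note that $k\beta\le2\gamma^{-18}$. For any set $U$ of components, \eqref{eq:rows}, \eqref{eq:op} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:partial}
\Bigl\|\sum_{a\in U}T_{ia}\rho_{ia}\Bigr\|\le k\beta+\Bigl(2k\sum_{a\notin U}T_{ia}\Bigr)^{1/2}.
\end{equation}

\paragraph{Step 1: $\|S\|_\sigma\le K$.} Suppose not. Then $S\succeq Kvv^T$ for some unit vector $v$. We can write $X=W+\sqrt K\,Zv$, with $Z\sim\N(0,1)$ independent of $W$. Let $(Z',X',J',R')$ be a conditionally independent copy of $(Z,X,J,R)$ given $W$. For every orthogonal projection $\Pi$, conditional independence and \eqref{eq:R} give
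\begin{equation}\label{eq:copy}
\E\|\Pi(R-R')\|^2\le2\E\|\Pi R\|^2\le2(1+\beta)\operatorname{rank}\Pi.
\end{equation}
First let $\Pi$ project onto the span of the $\mu_i$. Then $\mu_J-\mu_{J'}=\Pi(X-X')-\Pi(R-R')$. Taking $L^2$ norms,
\[
2\gamma\sqrt{\Pr(J\ne J')}\le\sqrt{2K}+\sqrt{2k(1+\beta)}.
\]
Hence $\Pr(J=J')\ge1-(1+\epsilon)^{-2}-o(1)\ge\epsilon/2$.

The density of $Z-Z'$ is less than $\frac12$. So with probability at least $\epsilon/4$, we have both $J=J'$ and $|Z-Z'|\ge\epsilon/4$. On this event, $v^T(R-R')=\sqrt K(Z-Z')$. Applying \eqref{eq:copy} with $\Pi=vv^T$ yields $K(\epsilon/4)^3\le3$, which contradicts the choice of $K$.

\paragraph{Step 2: a dichotomy for each component.} Call component $a$ \emph{intact} if $\max_iT_{ia}\ge1-\gamma^{-8}$, and \emph{split} otherwise. We claim that
\begin{equation}\label{eq:collision}
\sum_iT_{ia}^2<\frac12\qquad\text{for every split component }a.
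\end{equation}
Suppose a split component $a$ violates this. Let $t_1=T_{ia}\ge t_2=T_{ja}$ be the two largest entries of its column. Then $\frac12\le t_1<1-\gamma^{-8}$ and $t_2\ge(1-t_1)/k$. So all of $t_1$, $t_2$, $1-t_1$ and $1-t_2$ are at least $\gamma^{-10}/2$.

By Step 1, Lemma \ref{lem:gauss} applies. Part (b), used with $f_{ij}$ and with $f_{ji}$, gives $|f_{ij}(\nu_a)|=O(\log\gamma)$. Part (a) gives $\|\eta_{ia}\|+\|\eta_{ja}\|=O(\sqrt{\log\gamma})$. Put $n=\nabla f_{ij}$. For $h\in\{i,j\}$, \eqref{eq:f} now implies
\[
|n^T\rho_{ha}|=\bigl|f_{ij}(\nu_a)-f_{ij}(\mu_h)+n^T\eta_{ha}\bigr|\ge(1-o(1))\gamma.
\]
The rest of row $h$ has to balance this residual. Write $t=T_{ha}$ and $x_b=n^T\rho_{hb}$. By \eqref{eq:rows}, $|\sum_{b\ne a}T_{hb}x_b|\ge t|x_a|-k\beta>0$ and $\sum_{b\ne a}T_{hb}\le1-t+k\beta$. The Cauchy--Schwarz inequality gives
\[
\sum_bT_{hb}x_b^2\ \ge\ tx_a^2+\frac{(t|x_a|-k\beta)^2}{1-t+k\beta}\ \ge\ (1-o(1))\,\gamma^2\frac t{1-t}.
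\]
Add these bounds for $h=i$ and $h=j$. By Lemma \ref{lem:elem} the sum is at least $(2-o(1))\gamma^2$. By \eqref{eq:op} and $\|n\|\le1$, it is at most $k(1+\beta)\le2\gamma^2(1+\beta)/(1+\epsilon)^2$. This contradiction proves \eqref{eq:collision}.

\paragraph{Step 3: no component is split.} This step uses a trace argument modeled on Foster's identity for effective resistances \cite{foster}.

By \eqref{eq:rows}, distinct intact components have distinct dominant labels. Let $U$ be the set of split components, and let $V$ be the set of labels that are not dominant for any intact component. Then $|U|=|V|=:L$. Suppose $L\ge1$.

We have $T_{ia}\le\gamma^{-8}$ for $i\in V$, $a\notin U$, and $T_{ia}\le\gamma^{-8}+k\beta$ for $i\notin V$, $a\in U$. So the row sums $r_i$ and the column sums $c_a$ of the block $(T_{ia})_{i\in V,a\in U}$ are all $1+O(\gamma^{-6})$.

Equip $\R^{V\times U}$ with the inner product $\langle g,h\rangle=\sum_{i\in V,a\in U}T_{ia}g_{ia}h_{ia}$. Let $\Pi_r$ be the orthogonal projection onto the functions of $i$ alone, and $\Pi_c$ the orthogonal projection onto the functions of $a$ alone. Let $\Pi_+$ project onto the sum of these two $L$-dimensional subspaces. Then $Q_r=\Pi_+-\Pi_r$ and $Q_c=\Pi_+-\Pi_c$ are orthogonal projections. Since $\operatorname{rank}\Pi_+\le2L$, the Hilbert--Schmidt norm of their product satisfies
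\begin{equation}\label{eq:trace}
\|Q_cQ_r\|_{\mathrm{HS}}^2=\Tr(Q_cQ_r)=\operatorname{rank}\Pi_+-2L+\Tr(\Pi_c\Pi_r)\le\sum_{i\in V,\,a\in U}\frac{T_{ia}^2}{r_ic_a}\le(1+o(1))\frac L2,
\end{equation}
where the last inequality is \eqref{eq:collision}.

Let these operators act coordinatewise on $\R^d$-valued functions on $V\times U$, with norm $\|g\|_T^2=\sum T_{ia}\|g_{ia}\|^2$. Regard $\rho=\nu-\mu+\eta$ as such a function. We have $Q_c\nu=0$, $Q_c\mu=\mu-\Pi_c\mu$ and $Q_c=Q_cQ_r+Q_c\Pi_r$. Therefore
\begin{equation}\label{eq:three}
\|\mu-\Pi_c\mu\|_T=\|Q_c\eta-Q_c\rho\|_T\le\|Q_cQ_r\rho\|_T+\|\Pi_r\rho\|_T+\|\eta\|_T.
\end{equation}
We bound the three terms on the right. By \eqref{eq:op}, the map $v\mapsto v^T\rho$ from $\R^d$ to $\R^{V\times U}$ has squared operator norm at most $k(1+\beta)$. The Hilbert--Schmidt norm of its composition with $Q_cQ_r$ is $\|Q_cQ_r\rho\|_T$. So \eqref{eq:trace} gives
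\[
\|Q_cQ_r\rho\|_T^2\le(1+o(1))\,kL/2.
\]
By \eqref{eq:partial} and Lemma \ref{lem:gauss}(a), respectively,
\[
\|\Pi_r\rho\|_T^2=\sum_{i\in V}\frac1{r_i}\Bigl\|\sum_{a\in U}T_{ia}\rho_{ia}\Bigr\|^2=O(L\gamma^{-4}),\qquad
\|\eta\|_T^2\le2K\sum_{a\in U}\sum_{i=1}^kT_{ia}\log\frac1{T_{ia}}\le2KL\log k.
\]
On the left of \eqref{eq:three}, the bound $\|\mu_i-\mu_j\|\ge2\gamma$ and \eqref{eq:collision} give
\[
\|\mu-\Pi_c\mu\|_T^2=\sum_{a\in U}\frac1{2c_a}\sum_{i,j\in V}T_{ia}T_{ja}\|\mu_i-\mu_j\|^2\ge\sum_{a\in U}\frac{2\gamma^2}{c_a}\Bigl(c_a^2-\frac12\Bigr)\ge(1-o(1))\gamma^2L.
\]
Dividing \eqref{eq:three} by $\gamma\sqrt L$ yields $1-o(1)\le\sqrt{k/2}/\gamma\le1/(1+\epsilon)$, a contradiction. Hence $L=0$.

\paragraph{Step 4: exact recovery.} All components are intact, so we can relabel them to have $T_{ii}\ge1-\gamma^{-8}$ for every $i$. Then \eqref{eq:rows} and \eqref{eq:partial} with $U=\{i\}$ give $\|\rho_{ii}\|=o(1)$, and Lemma \ref{lem:gauss}(a) gives $\|\eta_{ii}\|=o(1)$. Thus $\delta_i=\nu_i-\mu_i=\rho_{ii}-\eta_{ii}$ has norm at most $1$. Put
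\[
x=\|\delta\|_F+\|S-I\|_F,\qquad y=\|\Err(\delta,S)-\Err(0,I)\|.
\]
By \eqref{eq:phi} and \eqref{eq:split}, $\|\delta\|_F\le ky$ and $\|S-I\|_F\le y+\frac1k\sum_i\|\delta_i\|^2\le y+\|\delta\|_F$. Hence $x\le3ky$.

By Step 1, the first part of Lemma \ref{lem:err} applies and gives $y\le2\beta$. So $x\le6k\beta\le\frac12$. The second part then gives $y\le\beta x$, so $x\le3k\beta x$. Since $3k\beta<1$, we conclude that $x=0$. That is, $G=P$. \qed

\end{document}
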